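\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Exactly Optimal Privacy Mechanisms Under a Bounded $\alpha$-Lift Constraint in the High-Privacy Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider releasing a randomized version $U$ of useful data $Y$ so as to maximize $\chi^2(Y;U)$, when every output must have $\alpha$-lift at most $e^\epsilon$ about private data $X$. For invertible $P_{X|Y}$, Zamani, Zarrabian, Sadeghi and Skoglund determined the optimum up to $O(\epsilon^{3/2})$, and exactly for $\alpha=2$. We solve the problem exactly for every $\alpha>1$, on an explicit range of $\epsilon$, whenever the dominant singular value is simple. The optimal mechanism is unique and binary, an explicit iteration converges to it geometrically, and the first iterate already has gap $O(\epsilon^3)$. The range has the best possible order in the spectral gap and in the smallest prior probability. For a dominant singular value of any multiplicity, we identify the $\epsilon^{3/2}$ term of the optimum and bound the remaining error by an explicit $O(\epsilon^2)$ quantity. This term is NP-hard to compute, so no efficient method improves the exponent $3/2$ on all instances unless $\mathrm P=\mathrm{NP}$. Exact binary optimality also holds for mutual-information utility and for point-wise R\'enyi privacy.
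\end{abstract}

\section{Introduction}
An agent holds a useful random variable $Y$ that carries information about a private random variable $X$. Without seeing $X$, the agent passes $Y$ through a channel and publishes the output $U$. The channel should retain as much about $Y$ as the privacy requirement permits. Here the requirement bounds the $\alpha$-lift of each output, and the utility is Pearson $\chi^2$-information. Earlier work on this problem solves a quadratic approximation. We ask for the optimizer of the problem itself.

\subsection{Related works}
The $\alpha$-lift was proposed in \cite{ding}. In \cite{zs}, it is paired with mutual-information utility, and the optimum is estimated by a heuristic. In \cite{zos}, a point-wise $\chi^2$ constraint, which is the case $\alpha=2$, is treated by a local approximation that leads to a singular-vector problem.

The closest work is \cite{src}. Its Theorem~1 shows that, for invertible $P_{X|Y}$, a quadratic surrogate value $V_0$ and an equiprobable binary mechanism are both within $O(\epsilon^{3/2})$ of the optimal $\chi^2$-utility. For $\alpha\ne2$ it does not identify the optimizer, and an example there shows that the mechanism can be suboptimal. In \cite{lip}, the two signs of the singular vector are scaled separately to obtain lower bounds under local information privacy and max-lift. We take that construction as the starting point of our iteration.

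Under local differential privacy, binary mechanisms are shown in \cite{kov} to be exactly optimal for small budgets. That problem is a finite linear program, whereas the $\alpha$-lift constraint is curved. Our use of an affine majorant is the concavification method of \cite{kg}. In \cite{lm}, the same duality places variance-maximizing laws on an enclosing sphere, and two support points are noted to suffice for an ellipse. The hardness reduction below adapts Nesterov's encoding of cliques by cubic forms \cite{nes}, which rests on \cite{ms}. Under a different, sparse leakage constraint, even the quadratic approximation is NP-hard \cite{sparse}.

\subsection{Contributions}
We strengthen \cite[Theorem~1]{src} in three ways. First, for a simple dominant singular value we remove the gap altogether on an explicit range of budgets (Theorem~\ref{thm:exact}). The key step is that all chords between optimal posteriors lie in a narrow cone, which leaves room for only two posteriors. Second, for every invertible leakage matrix we reduce the error from $O(\epsilon^{3/2})$ to $O(\epsilon^2)$ and determine when the surrogate really is off by order $\epsilon^{3/2}$ (Theorem~\ref{thm:cubic}). Third, we show that the hypotheses of the exact solution cannot be dropped: its range is order-optimal (Proposition~\ref{prop:sharp}), and repeated singular values make the problem NP-hard (Theorem~\ref{thm:hard}). The argument also gives exact binary optimality for the mutual-information problems of \cite{zs,zos} (Corollary~\ref{cor:mi}).

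\section{System Model and Problem Formulation}
Let $X$ and $Y$ have finite alphabets and positive marginals, with $|\mathcal Y|\ge2$, and let $p_{\min}=\min_xP_X(x)$. We assume that the columns of $P_{X|Y}$ are linearly independent, which includes the invertible case. Logarithms are natural. For $\alpha>1$ and $\epsilon>0$, the problem is
\begin{subequations}\label{problem}
\begin{align}
V(\epsilon)&=\max_{P_{U|Y}:\,X-Y-U}\ \chi^2(Y;U),\\
\text{subject to }&\sum_xP_X(x)\Bigl(\frac{P_{X|U}(x|u)}{P_X(x)}\Bigr)^{\alpha}\le e^{\alpha\epsilon},\ \forall u,\label{lift}
\end{align}
\end{subequations}
where $\chi^2(Y;U)=\sum_uP_U(u)\chi^2(P_{Y|U=u}\|P_Y)$.

For functions on $\mathcal X$, put $\ip{h}{h'}=\E[h(X)h'(X)]$, $\|h\|^2=\ip hh$ and $\mu_j(h)=\E[h(X)^j]$. The map $\ell\mapsto\E[\ell(Y)|X=\cdot\,]$ is injective on centered functions of $Y$. Let $H$ be its image, $T$ its inverse, and $\Sph$ the unit sphere of $H$. Each output $u$ has a vector $h_u\in H$ with
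\[
P_{X|U=u}=P_X\cdot(1+h_u),\qquad P_{Y|U=u}=P_Y\cdot(1+Th_u),
\]
and $\E h_U=0$. Conversely, a zero-mean law on $\{h:Th\ge-1\}$ defines the channel $P_{U|Y}(u|y)=P_U(u)(1+Th_u(y))$. We identify a mechanism with this law. Uniqueness therefore disregards relabeling and the splitting of an output into copies.

The utility is $\E R(h_U)$, where
\[
R(h)=\E[(Th)(Y)^2]=\ip h{Mh}
\]
for a positive definite operator $M$ on $H$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenvectors $v=v_1,v_2,\ldots$, and set $\lambda_{|\mathcal Y|}=0$. In the notation of \cite{src}, $\lambda_1=\sigma_{\max}^2(W)$. Let $\mathcal E$ be the eigenspace of $\lambda_1$, and define
\[
m=\dim\mathcal E,\qquad\gamma=1-\lambda_{m+1}/\lambda_1\in(0,1].
\]
Constraint \eqref{lift} reads $\E\phi(h_u(X))\le r^2$, where
\begin{align*}
r^2&=\frac{2(e^{\alpha\epsilon}-1)}{\alpha(\alpha-1)},\qquad
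\phi(s)=\frac{2((1+s)^\alpha-1-\alpha s)}{\alpha(\alpha-1)}.
\end{align*}
We have $\phi''(s)=2(1+s)^{\alpha-2}$ and $\phi(s)=s^2+c_3s^3+c_4s^4+\cdots$, with
\[
c_3=\frac{\alpha-2}{3},\qquad c_4=\frac{(\alpha-2)(\alpha-3)}{12}.
\]
The surrogate value of \cite{src} is $V_0=\lambda_1r^2$, and $r^2=\Theta(\epsilon)$ as $\epsilon\downarrow0$.

As in \cite{src}, we fix an auxiliary radius $\rho\in(0,1)$. Let $a\le1\le b$ be the minimum and maximum of $(1+s)^{\alpha-2}$ on $[-\rho,\rho]$. Put $\bar r=r/\sqrt a$ and
\[
\kappa=\max_{z\in\Sph}\|z\|_\infty,\qquad\kappa_Y=\max_{z\in\Sph}\|Tz\|_\infty,
\]
so that $\kappa^2\le1/p_{\min}$ and $\kappa_Y^2\le\lambda_1/\min_yP_Y(y)$. Our basic range of budgets is
\begin{equation}\label{range}
\kappa\bar r\le\rho,\qquad\kappa_Y\bar r\le1.
\end{equation}
Let $\tilde\phi$ be the $C^2$ function that equals $\phi$ on $[-\rho,\rho]$ and is quadratic on each side of this interval. Define $F(h)=\E\tilde\phi(h(X))$ and $C=\{h\in H:F(h)\le r^2\}$. With derivatives taken in $H$, we have $F(0)=0$, $\nabla F(0)=0$, and
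\begin{equation}\label{pinch}
\begin{gathered}
2aI\preceq\nabla^2F\preceq2bI,\\
\nabla F(h)=2S_hh,\qquad aI\preceq S_h\preceq bI,
\end{gathered}
\end{equation}
where $S_h=\frac12\int_0^1\nabla^2F(sh)\,ds$. Thus $C$ is a convex body with $0$ in its interior. Its boundary points are $t(z)z$ for $z\in\Sph$, where $t(z)$ is the positive root of $F(tz)=r^2$, and
\begin{equation}\label{tbound}
r/\sqrt b\le t(z)\le\bar r.
\end{equation}

\begin{proposition}\label{prop:body}
If $\kappa\bar r\le\rho$, then the posteriors allowed by \eqref{lift} are exactly the $h\in C$ with $Th\ge-1$. Under \eqref{range}, they are exactly the points of $C$.
\end{proposition}
\begin{proof}
On $C$ we have $\|h\|_\infty\le\kappa\bar r\le\rho$, so $F(h)=\E\phi(h(X))$. If an allowed $h$ lay outside $C$, then $sh\in\partial C$ for some $s\in(0,1)$. Convexity would give $r^2=\E\phi(sh)\le s\,\E\phi(h)<r^2$, which is impossible. Finally, $\|Th\|_\infty\le\kappa_Y\bar r$ on $C$.
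\end{proof}

For $z\in\Sph$, let $\mathsf B(z)$ be the binary mechanism with
\[
h_\pm=\pm t(\pm z)z,\qquad P_U(\pm)=\frac{t(\mp z)}{t(z)+t(-z)}.
\]
It is feasible under \eqref{range}, and its utility is
\[
\Psi(z)=R(z)\,t(z)\,t(-z).
\]
A binary mechanism with posteriors $sz$ and $-s'z$ has utility $R(z)ss'$. Hence $\mathsf B(z)$ is the best binary mechanism along $z$.

\section{Main Results}
We begin with the geometric statement behind the exact solution. It allows a non-quadratic objective, which will be needed for mutual information.

\begin{lemma}[Two posteriors]\label{lem:two}
Let $m=1$. Let $G$ be $C^2$ near $C$ and satisfy $2a'M\preceq\nabla^2G\preceq2b'M$ on $C$, where $0<a'\le b'$ and
\[
\frac{aa'}{bb'}\ge1-\frac\gamma6 .
\]
Then exactly one zero-mean law on $C$ maximizes $\E G$, and it is supported on two points of $\partial C$.
\end{lemma}
\begin{proof}
\emph{1) The contact set.}
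Let $\hat G(h)$ be the maximum of $\E G$ over laws on $C$ with mean $h$. It is attained by compactness and is concave in $h$. It therefore has a supergradient $c$ at the interior point $0$, and
\[
G(h)-\ip ch\le\hat G(h)-\ip ch\le\hat G(0),\qquad h\in C.
\]
Every optimal law is carried by the compact set $\mathcal Z$ on which $G(h)-\ip ch=\hat G(0)$. Since $G$ is strictly convex, $\mathcal Z\subset\partial C$. It suffices to prove $|\mathcal Z|=2$, because the mean then fixes the weights.

\emph{2) Chords of $\mathcal Z$ are nearly parallel to $v$.}
Write $B_F(h',h)=F(h')-F(h)-\ip{\nabla F(h)}{h'-h}$, and define $B_G$ in the same way. Fix $h\in\mathcal Z$. The Lagrange condition gives $\nabla G(h)-c=\nu\nabla F(h)$ for some $\nu$. For $h'\in\partial C$ we have $F(h')=F(h)$, so
\begin{align}
B_G(h',h)-\nu B_F(h',h)&=G(h')-G(h)-\ip c{h'-h}\notag\\
&\le0,\label{breg}
\end{align}
with equality when $h'\in\mathcal Z$. If $z\in\Sph$ is not orthogonal to $\nabla F(h)$, the line $h+\mathbb Rz$ meets $\partial C$ at a second point. At that point \eqref{breg} yields $\nu>0$ and $a'R(z)\le\nu b$. Such $z$ are dense in $\Sph$, so $\nu\ge a'\lambda_1/b$.

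Now take $h'\in\mathcal Z$ and $d=h'-h\ne0$. Equality in \eqref{breg} gives $b'R(d)\ge\nu a\|d\|^2$, and hence
\[
R(d)\ge(1-\gamma/6)\lambda_1\|d\|^2 .
\]
On the other hand, $R(d)\le\lambda_1\|d\|^2(1-\gamma\sin^2\angle(d,v))$. Thus $d$ or $-d$ belongs to the convex circular cone $\mathcal N$ with axis $v$ and half-angle $\psi=\arcsin(1/\sqrt6)$.

\emph{3) Each half-space contains one contact point.}
Let $h_+$ maximize $\ip{\cdot}{v}$ on $\mathcal Z$. By Step~2, $h_+-h'\in\mathcal N$ for all $h'\in\mathcal Z$. Averaging over an optimal law shows that $h_+\in\mathcal N$, so $\vartheta=\angle(h_+,v)\le\psi$. Let $h'\in\mathcal Z$ with $d=h_+-h'\ne0$. By \eqref{pinch},
\begin{align*}
b\|d\|^2&\ge B_F(h',h_+)=2\ip{S_{h_+}h_+}{d}\\
&\ge\bigl((a+b)\cos(\psi+\vartheta)-(b-a)\bigr)\|h_+\|\,\|d\|.
\end{align*}
Since $a/b\ge5/6$ and $\ip dv\ge\|d\|\cos\psi$,
\begin{align*}
\frac{\ip dv}{\ip{h_+}v}
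&\ge\frac{\cos\psi}{\cos\vartheta}\Bigl(\frac{11}6\cos(\psi+\vartheta)-\frac16\Bigr)\\
&\ge\frac{11}6\bigl(\cos^2\psi-\cos\psi\sin\psi\tan\vartheta\bigr)-\frac16\\
&\ge\frac{11}6\cos2\psi-\frac16=\frac{19}{18}.
\end{align*}
Therefore $\ip{h'}v<0$. So $h_+$ is the only point of $\mathcal Z$ with $\ip\cdot v\ge0$. The same argument with $-v$ gives exactly one point with $\ip\cdot v\le0$. The two points differ because $\ip{h_+}v>0$.
\end{proof}

To compute the optimal direction, define
\begin{equation}\label{grad}
g(z)=\frac{2Mz}{R(z)}-\frac{\nabla F(h_+)}{\ip{\nabla F(h_+)}z}-\frac{\nabla F(h_-)}{\ip{\nabla F(h_-)}z},
\end{equation}
where $h_\pm=\pm t(\pm z)z$ and $\nabla F(h)$ is the projection of $\phi'(h)$ onto $H$. Note that $g(z)\perp z$. Starting from $z_0=v$, let $g_n=g(z_n)$ and
\begin{equation}\label{iter}
z_{n+1}=\cos\Bigl(\frac{\|g_n\|}4\Bigr)z_n+\sin\Bigl(\frac{\|g_n\|}4\Bigr)\frac{g_n}{\|g_n\|},
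\end{equation}
with $z_{n+1}=z_n$ if $g_n=0$. Apart from linear algebra, a step requires two scalar roots.

\begin{theorem}[Exact solution]\label{thm:exact}
Suppose that $m=1$, that \eqref{range} holds, and that $a/b\ge1-\gamma/6$.
\begin{enumerate}
\item[(i)] Problem \eqref{problem} has a unique optimal mechanism. It is $\mathsf B(z^\star)$ for some $z^\star\in\Sph$, and
\[
V(\epsilon)=\max_{z\in\Sph}R(z)\,t(z)\,t(-z).
\]
\item[(ii)] For every $n\ge0$, the mechanism $\mathsf B(z_n)$ is feasible and
\[
0\le\log\frac{V(\epsilon)}{\Psi(z_n)}\le\Bigl(1-\frac\gamma4\Bigr)^n\frac{\|g(v)\|^2}{2\gamma}.
\]
\item[(iii)] $V$ extends to a real-analytic function of $\epsilon$ near $0$. With $\Lambda(z)=c_3^2\mu_3(z)^2-c_4\mu_4(z)$, as $\epsilon\downarrow0$,
\begin{align*}
V(\epsilon)&=\lambda_1\bigl(r^2+\Lambda(v)r^4\bigr)+O(\epsilon^3),\\
V(\epsilon)-\Psi(v)&=O(\epsilon^3).
\end{align*}
\end{enumerate}
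\end{theorem}
\begin{proof}
The proof has four steps.

\emph{1) Optimality and uniqueness.}
Apply Proposition~\ref{prop:body} and Lemma~\ref{lem:two} with $G=R$ and $a'=b'=1$. A zero-mean law on two points of $\partial C$ has the form $\mathsf B(z)$. This proves (i). We choose the sign so that $\ip{z^\star}v\ge0$. If $\dim H=1$, then (ii) is trivial, so Steps~2 and~3 assume $\dim H\ge2$.

\emph{2) Concavity near $v$.}
Put $\eta=\gamma/6$, $J=\log\Psi$, and
\[
\Omega=\{z\in\Sph:R(z)\ge(1-\eta)\lambda_1,\ \ip zv\ge0\}.
\]
Since $\lambda_2<(1-\eta)\lambda_1<\lambda_1$, this is the intersection of $\Sph$ with a convex elliptic cone, and $\ip zv>0$ on it. Thus $\Omega$ contains the shortest arc between any two of its points. We claim that along unit-speed great circles,
\begin{equation}\label{conc}
-4\le J''\le-\gamma\qquad\text{on }\Omega.
\end{equation}
On such a circle $z'\perp z$ and $z''=-z$. The function $t$ is $C^2$ by the implicit function theorem. Let $h=t(z)z$ and $\sigma=(\log t(z))'$. Then
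\[
h'=t(\sigma z+z'),\qquad h''=2\sigma h'+t(\sigma'-1-\sigma^2)z.
\]
Differentiating $F(h)=r^2$ once and twice gives
\[
\sigma=-\frac{\ip{S_hz}{z'}}{\ip{S_hz}z},\qquad
\sigma'=(1+\sigma^2)\Bigl(1-\frac{\beta}{\ip{S_hz}z}\Bigr),
\]
where $\beta=\ip{h'}{\nabla^2F(h)h'}/(2\|h'\|^2)\in[a,b]$. The first identity, applied to $z$ and $-z$, shows that \eqref{grad} is the gradient of $J$ on $\Sph$. It also gives $|\sigma|\le(b-a)/(2a)\le\eta/(2-2\eta)$, so $1+\sigma^2\le1/(1-\eta)$. Consequently,
\[
-\frac{\eta}{(1-\eta)^2}\le\bigl(\log t(\pm z)\bigr)''\le\frac\eta{1-\eta}.
\]
Next, $R''=2R(z')-2R(z)$, and $R(z)+R(z')\le\lambda_1+\lambda_2$ because $z,z'$ are orthonormal. On $\Omega$ this gives
\[
-2\le R''/R\le(4\eta-2\gamma)/(1-\eta).
\]
Moreover, $R'=-2\ip z{(\lambda_1I-M)z'}$. Cauchy--Schwarz for the semidefinite form $\lambda_1I-M$ yields $(R'/R)^2\le4\eta/(1-\eta)^2$. Adding the three contributions to $J''$,
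\[
-2-\frac{6\eta}{(1-\eta)^2}\le J''\le\frac{6\eta-2\gamma}{1-\eta},
\]
which implies \eqref{conc}.

\emph{3) Convergence.}
Let $\Omega_0=\{z\in\Sph:J(z)\ge J(v),\ \ip zv\ge0\}$. It contains $v$ and $z^\star$, and $\Omega_0\subset\Omega$ by \eqref{tbound}. Integrating the upper bound in \eqref{conc} along the arc from $z\in\Omega_0$ to $z^\star$ gives
\begin{equation}\label{pl}
J(z^\star)-J(z)\le\|g(z)\|^2/(2\gamma).
\end{equation}
Suppose that $z_n\in\Omega_0$ and $g_n\ne0$, and follow the great circle from $z_n$ in direction $g_n$. It initially lies in $\Omega_0$. While it remains there, $J\ge J(z_n)+\|g_n\|s-2s^2$ at arc length $s$. This exceeds $J(v)$ for $0<s\le\|g_n\|/4$, whereas $J=J(v)$ on the boundary of $\Omega_0$. Hence $z_{n+1}\in\Omega_0$ and $J(z_{n+1})\ge J(z_n)+\|g_n\|^2/8$. By \eqref{pl}, each step multiplies $J(z^\star)-J(z_n)$ by at most $1-\gamma/4$. Applying \eqref{pl} at $v$ completes (ii).

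\emph{4) Expansion.}
For small $s$, $F(sz)=s^2(1+c_3\mu_3(z)s+c_4\mu_4(z)s^2+\cdots)$ is analytic in $(z,s)$. Its square root with the sign of $s$ has an analytic inverse in $s$, namely
\begin{equation}\label{tau}
\tau(z,r)=r-\frac{c_3\mu_3}2r^2+\Bigl(\frac58c_3^2\mu_3^2-\frac{c_4\mu_4}2\Bigr)r^3+\cdots,
\end{equation}
where $\mu_j=\mu_j(z)$. We have $t(z)=\tau(z,r)$ and $t(-z)=-\tau(z,-r)$. Therefore $\Psi(z)/r^2$ is even in $r$ and analytic in $(z,r^2)$, and uniformly on $\Sph$,
\[
\Psi(z)/r^2=R(z)\bigl(1+\Lambda(z)r^2+O(r^4)\bigr).
\]
At $r=0$ the only maximizers are $\pm v$, and they are nondegenerate because $m=1$. So $z^\star\to v$, and the analytic implicit function theorem makes $z^\star$ analytic in $r^2$. In particular, $z^\star=v+O(r^2)$. Since $z^\star$ is a critical point,
\[
\Psi(z^\star)-\Psi(v)=r^2\,O(\|z^\star-v\|^2)=O(r^6).
\]
As $r^2$ is analytic in $\epsilon$, (iii) follows.
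\end{proof}

\begin{remark}
The equiprobable mechanisms of \cite{src}, including the one found by line search, have utility at most $\lambda_1\min\{t(v),t(-v)\}^2$. By \eqref{tau}, this is $\lambda_1(r^2-|c_3\mu_3(v)|r^3)+O(r^4)$. Their loss is thus of exact order $\epsilon^{3/2}$ whenever $(\alpha-2)\mu_3(v)\ne0$.
\end{remark}

\subsection{Dominant singular values of any multiplicity}
We now allow any $m$. Define
\begin{equation}\label{Gamma}
\Gamma=\min_{c\in\mathcal E}\ \max_{z\in\Sph\cap\mathcal E}\ |\mu_3(z)-\ip cz|.
\end{equation}
This is the uniform distance from the skewness to the linear functions on the dominant sphere. Since $|\mu_3|\le\kappa$ on $\Sph$, we have $\Gamma\le\kappa$, and a minimizer satisfies $\|c\|\le2\kappa$. Put
\[
L=\max_{|s|\le\rho}|\phi^{(4)}(s)|/24,\qquad N=|c_3|+L.
\]

\begin{lemma}[Radial estimates]\label{lem:rad}
Assume \eqref{range}.
\begin{enumerate}
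\item[(a)] For $z\in\Sph$ and $t=t(z)$,
\begin{gather*}
|t^2+c_3\mu_3(z)t^3-r^2|\le L\kappa^2t^4,\\
|t^2-r^2|\le N\kappa t^3,\qquad|t^3-r^3|\le\tfrac32N\kappa\bar r^4.
\end{gather*}
\item[(b)] Every feasible binary mechanism has utility at most $\lambda_1\bigl(r^2+(L+\frac32N^2)\kappa^2\bar r^4\bigr)$.
\item[(c)] Let $z_i\in\Sph$ and probabilities $\pi_i$ satisfy $\sum_i\pi_iz_i=0$. The mechanism with $h_i=t(z_i)z_i$ and $P_U(i)\propto\pi_i/t(z_i)$ is feasible, and
\[
\E\|h_U\|^2\ge r^2-c_3r^3\sum_i\pi_i\mu_3(z_i)-(L+N^2)\kappa^2\bar r^4.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first bound in (a) is Taylor's theorem together with $\mu_4(z)\le\kappa^2$. The second follows because $\kappa t\le1$. The third follows from $|t^3-r^3|\le\frac32\bar r|t^2-r^2|$.

For (b), use $t(z)t(-z)\le\frac12(t(z)^2+t(-z)^2)$, then (a) and $\mu_3(-z)=-\mu_3(z)$.

The law in (c) has mean zero and is carried by $\partial C$. With $t_i=t(z_i)$, two applications of Cauchy--Schwarz give
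\[
\E\|h_U\|^2=\frac{\sum_i\pi_it_i}{\sum_i\pi_i/t_i}\ge\frac{r^2}{x},\qquad x=\sum_i\pi_i\frac{r^2}{t_i^2}.
\]
By (a), $|t_i-r|\le N\kappa\bar r^2$, and hence
\[
x\le1+c_3r\sum_i\pi_i\mu_3(z_i)+(L+N^2)\kappa^2\bar r^2.
\]
The claim follows from $1/x\ge2-x$.
\end{proof}

\begin{theorem}[Sharp $\epsilon^{3/2}$ term]\label{thm:cubic}
Under \eqref{range}, for any $m$,
\begin{equation}\label{cubic}
\bigl|V(\epsilon)-\lambda_1(r^2+|c_3|\Gamma r^3)\bigr|
\le\lambda_1\Bigl(L+\frac{10N^2}{\gamma}\Bigr)\kappa^2\bar r^4 .
\end{equation}
A feasible mechanism with at most $m+1$ outputs has utility in this interval, so its gap is $O(\epsilon^2)$. If $c_3\Gamma=0$, then $|V-V_0|=O(\epsilon^2)$. Otherwise, both $V-V_0$ and the loss of the best binary mechanism equal $\lambda_1|c_3|\Gamma r^3+O(\epsilon^2)$.
\end{theorem}
\begin{proof}
Let $c$ attain the minimum in \eqref{Gamma}.

\emph{1) Achievability.}
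The function $\mu_3(z)-\ip cz$ is odd, so the absolute value in \eqref{Gamma} may be dropped. The convex hull of its maximizers contains $0$. Otherwise, some $c'\in\mathcal E$ would have positive inner product with all of them, and by compactness a small move of $c$ along $c'$ would lower the maximum. Carath\'eodory's theorem now gives at most $m+1$ maximizers $z_i$ and probabilities $\pi_i$ with $\sum_i\pi_iz_i=0$. For these, $\sum_i\pi_i\mu_3(z_i)=\Gamma$. Negate all $z_i$ if $c_3>0$, and apply Lemma~\ref{lem:rad}(c). Since $R(h)=\lambda_1\|h\|^2$ on $\mathcal E$, the lower bound follows.

\emph{2) Converse.}
Write $z\in\Sph$ as $y+w$ with $y\in\mathcal E$ and $w\perp\mathcal E$. Then
\begin{align*}
|\mu_3(z)-\mu_3(y)|=|\ip w{z^2+zy+y^2}|&\le3\kappa\|w\|,\\
\bigl|\mu_3(y)-\|y\|^2\ip cy\bigr|&\le\Gamma,\\
\bigl|\|y\|^2\ip cy-\ip cz\bigr|&\le2\kappa\|w\|^2.
\end{align*}
Thus $|\mu_3(z)-\ip cz|\le\Gamma+5\kappa\|w\|$. Let $t=t(z)$ and $h=tz$. From $R(z)\le\lambda_1(1-\gamma\|w\|^2)$ and Lemma~\ref{lem:rad}(a),
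\begin{align*}
R(h)/\lambda_1\le{}&r^2+|c_3|\Gamma t^3-c_3t^2\ip ch+L\kappa^2\bar r^4\\
&+\bigl(5N\kappa t^3\|w\|-\gamma t^2\|w\|^2\bigr).
\end{align*}
The last bracket is at most $25N^2\kappa^2\bar r^4/(4\gamma)$. Replacing $t^3$ by $r^3$ and $t^2$ by $r^2$ in the first line costs at most $(\frac32+2)N^2\kappa^2\bar r^4$. Hence
\[
\frac{R(h)}{\lambda_1}+c_3r^2\ip ch\le r^2+|c_3|\Gamma r^3+\Bigl(L+\frac{10N^2}\gamma\Bigr)\kappa^2\bar r^4
\]
on $\partial C$, and by convexity on all of $C$. Averaging over a zero-mean law proves the upper bound.

\emph{3) Binary mechanisms.}
By Lemma~\ref{lem:rad}(b), and by (c) with directions $\pm v$, the best binary utility is $V_0+O(\epsilon^2)$. Together with \eqref{cubic}, this gives the remaining claims.
\end{proof}

\begin{remark}\label{rem:Gamma}
We have $\Gamma=0$ exactly when $\mu_3(z)=\|z\|^2\ip cz$ on $\mathcal E$ for some $c$. Comparing coefficients turns this into a linear system, which is always solvable for $m=1$. For $m=2$,
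\[
\Gamma=\tfrac14\bigl|\E[(v_1(X)+\mathrm iv_2(X))^3]\bigr|.
\]
Indeed, $\mu_3(v_1\cos\theta+v_2\sin\theta)$ is a first harmonic plus a third harmonic of this amplitude. Subtracting the first harmonic gives the upper bound. Averaging over the three peaks of the third harmonic gives the lower bound.
\end{remark}

\subsection{Selecting the radius and limits of the exact solution}
For $\alpha=2$, we have $a=b$ for every $\rho$. For $\alpha\ne2$, choose $\rho=\tanh(\gamma/(12|\alpha-2|))$. Then $a\ge a/b=e^{-\gamma/6}\ge1-\gamma/6\ge5/6$. So, when $m=1$, Theorem~\ref{thm:exact} applies as soon as
\begin{equation}\label{explicit}
r^2\le\frac56\min\Bigl\{p_{\min}\tanh^2\frac{\gamma}{12|\alpha-2|},\ \frac1{\kappa_Y^{2}}\Bigr\}.
\end{equation}
The second term serves only to keep the posteriors nonnegative. The first has order $\gamma^2p_{\min}$. Its constant is conservative, but its order cannot be improved.

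\begin{proposition}[The range is order-optimal]\label{prop:sharp}
For $\alpha\ne2$ there is $\gamma_\alpha>0$ with the following property. For all $0<\gamma\le\gamma_\alpha$ and $0<p\le1/4$, some invertible model with $m=1$, gap $\gamma$, $p_{\min}=p$ and $\kappa_Y^2\le4/p$ has no optimal binary mechanism at $r^2=24\gamma^2p/c_3^2$.
\end{proposition}
\begin{proof}
Let $P_Y=(p,p,p,1-3p)$ and $P_{X|Y}=\operatorname{diag}(A_0,1)$. Here $A_0$ is a symmetric $3\times3$ matrix with $A_0\bm1=\bm1$ whose other eigenvalues are $\frac12$ and $\frac12(1-\gamma)^{-1/2}$. Its entries are positive for small $\gamma$. Then $P_X=P_Y$, and $M$ has eigenvalues $4$, $4(1-\gamma)$ and $1$.

Take $\rho=1/2$. With constants depending only on $\alpha$, both $\kappa\bar r$ and $\kappa_Y\bar r$ are $O(\gamma)$, so \eqref{range} holds for small $\gamma$. By Lemma~\ref{lem:rad}(b), binary utility is at most $4r^2(1+O(\gamma^2))$.

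Now permute the first three entries of $(2,-1,-1,0)/\sqrt{6p}$. This gives three unit vectors that sum to zero, each with $\mu_3=(6p)^{-1/2}$ and $R\ge4(1-\gamma)$. Negate them if $c_3>0$. By Lemma~\ref{lem:rad}(c), they yield utility at least $4(1-\gamma)r^2(1+2\gamma-O(\gamma^2))$. For small $\gamma$ this exceeds the binary bound.
\end{proof}

The next result shows that an efficient iteration like \eqref{iter} is not to be expected for unrestricted $m$.

\begin{theorem}[Hardness]\label{thm:hard}
Fix a rational $\alpha>1$ with $\alpha\ne2$, and constants $\delta,k>0$. Given a rational $\epsilon$ and a rational invertible $K\times K$ leakage matrix with uniform marginals, it is NP-hard to estimate $V(\epsilon)$ within $K^k\epsilon^{3/2+\delta}$. This remains true when $\lambda_1\le5$ and $1/\epsilon$ is polynomial in $K$.
\end{theorem}
\begin{proof}
We reduce from computing the clique number $\omega$ of a graph with $n\ge2$ vertices and at least one edge. The Motzkin--Straus theorem \cite{ms} states that the maximum of $\sum_{\text{edges }\{i,j\}}p_ip_j$ over probability vectors is $\frac12(1-1/\omega)$.

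\emph{1) The instance.}
Take the Sylvester--Hadamard matrix of order $2^{\lceil\log_2n\rceil}$. Choose a uniform row and a uniform sign, and let $\xi\in\{\pm1\}^n$ consist of the first $n$ entries of the signed row. The law of $\xi$ is symmetric, and its coordinates are orthonormal. Let $\zeta$ be an independent copy, and let $X$ record the two rows and two signs. Then $X$ is uniform on $K$ letters, with $4n^2\le K<16n^2$. The functions
\[
\xi_i,\qquad\zeta_i,\qquad(\xi_i\zeta_j+\xi_j\zeta_i)/\sqrt2\ \text{ for edges }\{i,j\}
\]
are centered and orthonormal. The orthogonal projector $\Pi$ onto their span has rational entries in $[-1,1]$. Hence
\[
P_{X|Y}=\tfrac12I+\tfrac1{2K}(\bm1\bm1^T-\Pi)
\]
is symmetric and doubly stochastic. Its eigenvalue is $\frac12(1-1/K)$ on this span and $\frac12$ on the centered functions orthogonal to it. With uniform $P_Y$, the span is therefore $\mathcal E$, and $\lambda_1=4(1-1/K)^{-2}\le5$ and $\gamma\ge1/K$.

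\emph{2) The value of $\Gamma$.}
Let $z\in\mathcal E$ have coefficient vectors $(x,y,q)$ in the basis above. Let $Q$ be the symmetric matrix with entries $q_{ij}$ on edges and zero elsewhere, so that $z=x^T\xi+y^T\zeta+\xi^TQ\zeta/\sqrt2$. Only terms of even degree in both $\xi$ and $\zeta$ contribute to $\E z^3$. Thus
\[
\mu_3(z)=3\sqrt2\,x^TQy.
\]
Negating any two of $x,y,q$ preserves $\mu_3$, and these three images of $z$ sum with $z$ to zero. No linear term can therefore lower the maximum, and $\Gamma=\max_{\Sph\cap\mathcal E}\mu_3$. In Euclidean norms, the Motzkin--Straus theorem gives
\[
\max_{\|q\|=1}\|Q\|_{\rm op}^2=\max_{\|x\|=1}4\sum_{\text{edges}}x_i^2x_j^2=2(1-1/\omega).
\]
The maximum of $\|x\|\|y\|\|q\|$ on the unit sphere is $3^{-3/2}$. Hence
\[
\Gamma=\tfrac2{\sqrt3}\sqrt{1-1/\omega}.
\]

\emph{3) Recovering $\omega$.}
Take $\rho=1/2$ and $\epsilon=K^{-D}$ for an integer $D\ge2$. Since $\kappa^2\le K$ and $\kappa_Y^2\le5K$, \eqref{range} holds for large $n$, and the error in \eqref{cubic} is $O(K^2\epsilon^2)$. The number $r$ is computable to any polynomial number of bits in polynomial time. An estimate of $V$ as in the statement thus determines $\Gamma$ within $O(K^k\epsilon^\delta+K^2\epsilon^{1/2})$. This is $o(n^{-2})$ for a large constant $D$. Different clique numbers give values of $\Gamma$ at least $n^{-2}/\sqrt3$ apart, so $\omega$ is determined.
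\end{proof}

\subsection{R\'enyi privacy and mutual-information utility}
As observed in \cite{src}, the point-wise constraint $D_\alpha(P_{X|U=u}\|P_X)\le\epsilon_{\rm R}$ is \eqref{lift} with $\epsilon=(\alpha-1)\epsilon_{\rm R}/\alpha$. All our results therefore hold for point-wise R\'enyi privacy after this substitution.

Lemma~\ref{lem:two} also covers the utility $I(Y;U)$ used in \cite{zs} and, for $\alpha=2$, in \cite{zos}. Put $n_j=\E[(Tv)(Y)^j]$.

\begin{corollary}[Mutual information]\label{cor:mi}
Suppose that $m=1$, $\kappa\bar r\le\rho$, and
\[
\frac ab\cdot\frac{1-\kappa_Y\bar r}{1+\kappa_Y\bar r}\ge1-\frac\gamma6 .
\]
Then $I(Y;U)$ has a unique maximizer under \eqref{lift} and $X-Y-U$, and it has the form $\mathsf B(z)$. As $\epsilon\downarrow0$, the maximum is
\[
\frac{\lambda_1}2r^2+\Bigl(\frac{\lambda_1\Lambda(v)}2+\frac{c_3\mu_3(v)n_3}6+\frac{n_4}{12}\Bigr)r^4+O(\epsilon^3),
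\]
and $\mathsf B(v)$ is within $O(\epsilon^3)$ of it.
\end{corollary}
\begin{proof}
The hypothesis forces $\kappa_Y\bar r<1$. We have $2I(Y;U)=\E G(h_U)$ for $G(h)=2\E[(1+Th)\log(1+Th)]$. The second derivative of $G$ in direction $d$ is $2\E[(Td)^2/(1+Th)]$. So Lemma~\ref{lem:two} applies with $a'=(1+\kappa_Y\bar r)^{-1}$ and $b'=(1-\kappa_Y\bar r)^{-1}$.

Let $f(s)=G(sz)/2$ and $s_\pm=\tau(z,\pm r)$. The mutual information of $\mathsf B(z)$ is $-s_+s_-f[s_+,0,s_-]$, where the bracket denotes a second divided difference. After division by $r^2$, this is analytic in $(z,r^2)$ and equals $R(z)/2$ at $r=0$. Step~4 of the proof of Theorem~\ref{thm:exact} therefore gives the $O(\epsilon^3)$ gap. For $z=v$,
\begin{align*}
f[s_+,0,s_-]={}&\tfrac12\lambda_1-\tfrac16n_3(s_++s_-)\\
&+\tfrac1{12}n_4(s_+^2+s_+s_-+s_-^2)+O(r^4),
\end{align*}
where the remainder is $O(r^4)$ by evenness in $r$. Substituting \eqref{tau} gives the expansion.
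\end{proof}

\subsection{Numerical examples}
The decimals below are rounded evaluations of the formulas above.

\begin{example}[Medical model of \cite{src}]
Let $\alpha=3$, $P_X=(0.2,0.3,0.5)$, and
\[
P_{X|Y}=\begin{bmatrix}0.85&0.10&0.15\\0.10&0.80&0.15\\0.05&0.10&0.70\end{bmatrix}.
\]
Here $\kappa=2$, $\lambda_1=3.8970$, $\lambda_2=2.6561$, and
\begin{align*}
v&=(-1.9816,\ 0.2999,\ 0.6127),\\
v_2&=(0.2709,\ -1.4978,\ 0.7903).
\end{align*}
Theorem~\ref{thm:exact} certifies exact optimality for $\epsilon\le1.7\times10^{-4}$. This is much smaller than the range $\epsilon\le0.0241$ of the approximate bounds in \cite{src}. However, $\mathsf B(v)$ remains nearly optimal far beyond it.

At $\epsilon=0.02$, we have $t_+=t(v)=0.14897$ and $t_-=t(-v)=0.13903$. Both are below $1/\|Tv\|_\infty=0.158$, so $\mathsf B(v)$ is feasible. Its utility is $0.08071$, compared with $0.07532$ for the line search of \cite{src}.

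For an upper bound, apply Proposition~\ref{prop:body} with $\rho=0.36$. Every allowed $h=sv+wv_2$ has $\|h\|<0.18$, and
\begin{align*}
r^2-F(sv)&=q(s)(t_+-s)(s+t_-),\\
F(h)-F(sv)&=0.321s^2w+(1+0.364s-0.252w)w^2,
\end{align*}
where $q(s)=1-0.4777(s+t_+-t_-)\in[0.909,1.082]$. Since $F(h)\le r^2$,
\[
(t_+-s)(s+t_-)\ge0.85w^2+0.0058(w-|w|).
\]
Use this to bound $s^2$ in $R(h)=\lambda_1s^2+\lambda_2w^2$. The terms linear in $s$ and $w$ average to zero, so
\[
V\le\Psi(v)+\frac{0.0058^2\lambda_1}{4(0.85-\lambda_2/\lambda_1)}.
\]
Thus $V\in[0.0807,0.0810]$. The interval in \cite{src} is $[0.0734,0.0923]$.
\end{example}

\begin{example}[Ternary symmetric leakage]
Let $Y$ be uniform on three letters and $P_{X|Y}=\theta I+(1-\theta)\bm1\bm1^T/3$, with $0<\theta\le1$. Then $m=2$ and $\lambda_1=\theta^{-2}$, and we may take $(v_1+\mathrm iv_2)(x)=\sqrt2\,e^{2\pi\mathrm ix/3}$. Remark~\ref{rem:Gamma} gives $\Gamma=1/\sqrt2$, so
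\[
V(\epsilon)=\theta^{-2}\Bigl(r^2+\frac{|\alpha-2|}{3\sqrt2}r^3\Bigr)+O(\epsilon^2).
\]
For $\alpha\ne2$ and small $\epsilon$, three outputs are necessary, and the surrogate error has exact order $\epsilon^{3/2}$.
\end{example}

\section{Conclusion}
When the dominant singular value is simple, the high-privacy $\alpha$-lift problem has a unique optimal mechanism. This mechanism is binary, a geometrically convergent iteration computes it, and its utility is analytic in $\epsilon$. For any multiplicity, the constant $\Gamma$ determines the optimum up to $O(\epsilon^2)$. It also decides whether binary outputs lose utility of order $\epsilon^{3/2}$, and it is NP-hard to compute. The best constant in the range \eqref{explicit} remains open.

\end{document}
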